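# Random Elimination and the Sample Complexity of Vector-valued Discriminant Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of examples needed to learn a class of functions is well understood in two cases: real values, through the fat-shattering dimension, and discrete values, through the DS dimension. Vector-valued functions contain both cases. For them, the bounds based on scale-sensitive Ψ-dimensions depend on the number of outputs, and the algebraic method that settled the discrete case has no notion of scale.

In this report, we prove an amplification theorem valid for any prediction problem. Suppose that among any $d+1$ examples, some rule predicts at least one from the others. Then $O(d)$ examples suffice to predict most labels with lists of size $\exp(O(\ln^2 d))$, where the previous construction needed size exponential in $d$. For functions with values in an arbitrary metric space, this gives upper and lower bounds on the sample complexity of list learning that are linear in a scale-sensitive DS dimension. It also gives a guaranteed risk for ordinary prediction that is nearly linear in the dimensions and free of the number of outputs. We show that a nearly logarithmic factor is necessary there, in contrast with the discrete case.

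**Key-words:** multi-class discriminant analysis, vector-valued functions, scale-sensitive dimensions, leave-one-out prediction, list learning

## 1 Introduction

The capacity of a class of real-valued functions is measured by its fat-shattering dimension [1, 4]. For a class with values in a discrete set, possibly infinite, it is measured by the DS dimension [8, 6]. Guermeur [11] set out to unify the large margin theory and the multi-class theory by studying functions with values in $\mathbb R^Q$. His guaranteed risk is based on a margin Natarajan dimension and, like its later refinements [12], depends on $Q$. Some such dependence is unavoidable, since with infinitely many categories there are unlearnable classes of Natarajan dimension one [6]. Attias et al. [3] introduced a scaled DS dimension for regression and proved a lower bound in terms of it. Their characterization of the sample complexity uses another quantity, defined through the optimal leave-one-out error itself.

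The obstacle to a sharp upper bound is that dimension $d$ directly provides only a very weak rule, which is right on one out of any $d+1$ points. Brukhim et al. [6] turn such a rule into a list of candidate labels, and then choose within the list by means of the Natarajan dimension. From $O(d)$ examples their lists have size exponential in $d$, and polynomial size costs about $d^2$ examples. This trade-off is the source of their sample complexity $\tilde O(d^{3/2})$. Pabbaraju [18], building on Hanneke et al. [13], obtained the optimal order $d$ by linear algebra. That argument distinguishes only equal labels from different ones, and does not handle labels that are merely close.

We remove the obstacle by an information-theoretic argument, which makes no assumption on the labels or on what counts as a correct answer (Theorem 1). For every class with values in every metric space, it yields:

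- upper and lower bounds on the sample complexity of list learning, with no logarithm, at scales differing by a factor of 2 (Theorem 2);
- a guaranteed risk that is nearly linear in the dimensions and does not involve $Q$ (Theorem 3);
- the exponent of the minimax rate, when the dimension grows polynomially (Theorem 5).

Section 2 sets the framework. Section 3 states and proves the amplification theorem. The dimensions are defined in Section 4 and related to the risk in Section 5. Section 6 bounds them for the multi-class SVMs. Section 7 examines the optimality of the results, and Section 8 concludes.

## 2 Margin Risk for Models with Values in a Metric Space

We write $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 2.1 The learning problem

Let $\mathcal X$ be a set and $(\mathcal Y,\rho)$ a pseudo-metric space, with closed balls $B(y,r)$. Let $\mathcal F$ be a nonempty class of functions from $\mathcal X$ into $\mathcal Y\cup\{*\}$. The symbol $*$ stands for abstention, and $\rho(*,y)=\infty$.

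A learner receives $m$ independent examples drawn from a distribution $P$ on $\mathcal X\times\mathcal Y$. It returns a function from $\mathcal X$ into $\mathcal Y$, not necessarily in $\mathcal F$. To avoid measurability questions, $P$ is assumed to have countable support. No bound depends on that support.

**Definition 1 (Risk with tolerance $\eta$)** For $\eta\ge0$, let
$$R_\eta(f)=P\{(x,y):\rho(f(x),y)>\eta\},$$
and let $R_{\eta,s}(f)$ be the corresponding frequency on a sample $s$. A distribution, or a sample, is *$\eta$-realizable* if this quantity vanishes for some $f\in\mathcal F$.

This covers the models of [11] in two ways. Let $\mathcal H$ be a class of $\mathbb R^Q$-valued functions, and let $\Delta h_k=\frac12(h_k-\max_{l\ne k}h_l)$.

- Let $\mathcal Y$ be the set of categories and $\gamma_0>0$. Put $f_h(x)=k$ if $\Delta h_k(x)\ge\gamma_0$, and $f_h(x)=*$ if there is no such $k$. For the discrete metric, $R_0(f_h)$ is the risk with margin $\gamma_0$. Other metrics express hierarchical or structured costs.
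- Let $\mathcal Y=\mathbb R^Q$ with any seminorm, and let $\mathcal F$ be $\mathcal H$ or its image under a margin operator. The scores themselves are then to be predicted.

### 2.2 Leave-one-out rules

In this subsection and in Section 3, the metric plays no part. We fix an arbitrary nonempty set of *answers*. For each example $(x,y)$, an arbitrary subset of the answers is declared *correct*.

**Definition 2 (Leave-one-out rule)** A *rule of order $n$* assigns an output to each sample $((x_j,y_j))_{j\le n}$ and each index $i\in[n]$, without using $y_i$. The output is an answer or a list of answers, and may be random.

Such a rule defines a learner using $n-1$ examples: insert the test point at a uniformly random position and apply the rule there. The probability that this learner fails equals the expected proportion of failures of the rule on an i.i.d. $n$-sample.

**Definition 3 (Covered sample)** A deterministic rule $g$ of order $d+1$, returning single answers, *covers* a sample if, on every subsequence of length $d+1$, at least one of its $d+1$ answers is correct.

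## 3 Amplification of Leave-one-out Rules

**Theorem 1** *Let $g$ be a deterministic rule of order $d+1$ returning single answers, and let $n\ge2^{12}(d+1)$. There is a randomized rule of order $n$ which returns lists of $L$ answers, where*
$$\ln L\le C\,\frac{\ln^2n}{\ln\big(n/(d+1)\big)},$$
*and which has the following property. On every $n$-sample covered by $g$, the expected number of indexes whose list contains no correct answer is at most $n/8$.*

Thus $O(d)$ examples give lists of size $\exp(O(\ln^2d))$. For $0<a\le 1$, $O(d^{1+a})$ examples give lists of size $d^{O(1/a)}$.

The proof has three steps. We first eliminate the examples one by one, each at a moment when a random subset of the remaining ones predicts it. We then show that one step of this process carries little information about a typical example. Finally, we simulate the process without the missing label.

### 3.1 The elimination process

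Set
$$p=\frac{2^8(d+1)}n\in\Big[\frac1n,\frac1{16}\Big],\qquad T=4n,\qquad \lambda=\frac{\ln^2(n+1)}{\ln(1/p)}\ge\ln(n+1).$$
A *$p$-subset* of a set contains each of its elements independently with probability $p$.

Fix a sample. For $I\subseteq[n]$ with $|I|>d$, let $I^\circ$ consist of the $d+1$ smallest elements of $I$. Let $w(I)$ be the smallest index of $I^\circ$ at which $g$, applied to the subsequence indexed by $I^\circ$, is correct. Put $w(I)=0$ if there is no such index or if $|I|\le d$.

For $A\subseteq[n]$, let $\pi_A$ be the law of $w(I)$ on $\{0,\dots,n\}$, where $I$ is a $p$-subset of $A$. This law depends only on the examples indexed by $A$.

The process starts from $A_0=[n]$. At step $t\in[T]$, it draws $W_t$ from $\pi_{A_{t-1}}$ and sets $A_t=A_{t-1}\setminus\{W_t\}$. Let $E_i$ be the event that, for some $t\le T$,
$$W_t=i\quad\text{and}\quad\pi_{A_{t-1}}(i)\ge\frac1{4T}.$$

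**Lemma 1** *If the sample is covered by $g$, then $\mathbb P(E_i)\ge1/2$ for all but at most $n/32$ indexes $i$.*

**Proof** If $|A|\ge n/256$, then $p|A|\ge d+1$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [16]. Since the sample is covered, a step taken from such a set $A$ removes an element with probability at least $1/2$.

There are at most $n$ removals in the $4n$ steps. Comparison with a binomial variable and Hoeffding's inequality give $\mathbb P(|A_T|\ge n/256)\le e^{-n/2}$. Hence $\mathbb E|A_T|\le n/128$, and at most $n/32$ indexes satisfy $\mathbb P(i\in A_T)>1/4$.

For any $i$, the probability of being removed at a step where $\pi_{A_{t-1}}(i)<1/(4T)$ is at most $T/(4T)=1/4$. The lemma follows. ∎

### 3.2 Information carried by one step

Let $u=(n+1)^{-2}$, and define the smoothed law
$$\tilde\pi_A(j)=\frac{\pi_A(j)+u}{1+(n+1)u},\qquad 0\le j\le n.$$
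We write $\mathrm{KL}$ for the Kullback–Leibler divergence, and $\mathrm{kl}(\alpha,p)$ for the divergence between two Bernoulli laws.

**Lemma 2** *For every $A\subseteq[n]$,*
$$\sum_{i\in A}\mathrm{KL}\big(\pi_A\,\|\,\tilde\pi_{A\setminus\{i\}}\big)\le9\lambda .$$

**Proof** Let $I$ be a $p$-subset of $A$, let $W=w(I)$, and let $\xi_i$ be the indicator of $i\in I$. The $\xi_i$ are independent, so the mutual informations satisfy
$$\sum_{i\in A}\mathrm I(W;\xi_i)\le \mathrm I\big(W;(\xi_i)_{i\in A}\big)\le\ln(n+1).\tag{1}$$

Fix $i\in A$. For a symbol $j$, put
$$a=\pi_A(j),\qquad b=\pi_{A\setminus\{i\}}(j),\qquad\alpha=\mathbb P(\xi_i=1\mid W=j).$$
Since $\pi_{A\setminus\{i\}}$ is the law of $W$ given $\xi_i=0$, we have $b=a(1-\alpha)/(1-p)$. Moreover, $\mathrm I(W;\xi_i)=\sum_ja\,\mathrm{kl}(\alpha,p)$.

Let $\varphi(a,b)=a\ln(a/b)-a+b\ge0$. From $\ln(1+z)\le z$ we get
$$\mathrm{KL}\big(\pi_A\,\|\,\tilde\pi_{A\setminus\{i\}}\big)\le\sum_j\varphi(a,b+u).\tag{2}$$
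We claim that each term satisfies
$$\varphi(a,b+u)\le u+\frac{8\ln(n+1)}{\ln(1/p)}\;a\,\mathrm{kl}(\alpha,p).\tag{3}$$
If $a=0$, then $b=0$ and this is immediate. Otherwise there are two cases.

1) $\alpha\ge1/2$. Then $b\le a\le1$, so
$$\varphi(a,b+u)\le u+a\ln(1/u)=u+2a\ln(n+1).$$
Since $p\le1/16$, we also have $\mathrm{kl}(\alpha,p)\ge\frac12\ln(1/p)-\ln2\ge\frac14\ln(1/p)$. This gives (3).

2) $\alpha<1/2$. Then $a/b\le2$. On $(0,2]$,
$$z\ln z-z+1\le2(z-1-\ln z),$$
because both sides vanish with their derivatives at $z=1$ and their second derivatives satisfy $1/z\le2/z^2$. Hence $\varphi(a,b)\le2\varphi(b,a)$. On the other hand,
$$a\,\mathrm{kl}(\alpha,p)=\varphi(a\alpha,ap)+\varphi\big(a(1-\alpha),a(1-p)\big)\ge(1-p)\,\varphi(b,a).$$
Therefore $\varphi(a,b+u)\le u+\varphi(a,b)\le u+3a\,\mathrm{kl}(\alpha,p)$. This gives (3), as $\ln(1/p)\le\ln(n+1)$.

Summing (3) over $i$ and $j$, and using (1) and (2), bounds the sum in the statement by $n(n+1)u+8\lambda\le9\lambda$. ∎

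### 3.3 Simulation without the missing label

For an index $i$, consider the following trial.

1. Start from $A_0=[n]$. At step $t$, draw $W_t$ from $\tilde\pi_{A_{t-1}\setminus\{i\}}$ and set $A_t=A_{t-1}\setminus\{W_t\}$. Stop when the symbol $i$ is drawn, or after $T$ steps.
2. If $i$ was drawn at step $t$, draw a $p$-subset $J$ of $A_{t-1}\setminus\{i\}$ and put $I=J\cup\{i\}$. If $|I|>d$ and $i\in I^\circ$, return the answer of $g$ at $i$ on the subsequence $I^\circ$.
3. In all other cases, return a default answer.

The trial never uses $y_i$. We bound from below its probability of success on a covered sample.

Let $\mathbb P_i$ be the law of the sequence $(W_t)$ in the true process, stopped at the first occurrence of $i$ or at time $T$. Let $\tilde{\mathbb P}_i$ be its law in the trial, and let $K_i=\mathrm{KL}(\mathbb P_i\|\tilde{\mathbb P}_i)$. By the chain rule and Lemma 2,
$$\sum_{i=1}^nK_i=\sum_{t=1}^T\mathbb E\sum_{i\in A_{t-1}}\mathrm{KL}\big(\pi_{A_{t-1}}\|\tilde\pi_{A_{t-1}\setminus\{i\}}\big)\le36\lambda n,$$
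where the expectation refers to the true process. So at most $n/32$ indexes have $K_i>1152\lambda$. By Lemma 1, all but $n/16$ indexes satisfy both $K_i\le1152\lambda$ and $\mathbb P_i(E_i)\ge1/2$. Fix such an index.

The event $E_i$ is determined by the stopped sequence. The data processing inequality gives
$$K_i\ge\mathbb P_i(E_i)\ln\frac1{\tilde{\mathbb P}_i(E_i)}-\ln2,$$
whence $\tilde{\mathbb P}_i(E_i)\ge\frac14e^{-2K_i}$.

Given a sequence in $E_i$, the set $I$ of the second step satisfies $w(I)=i$ with probability $\pi_{A_{t-1}}(i)/p\ge1/(4T)$. In that case the answer is correct. The trial therefore succeeds with probability at least
$$\beta=\frac{e^{-2304\lambda}}{64n}.$$

The rule of Theorem 1 returns the answers of $L=\lceil3/\beta\rceil$ independent trials. For an index as above, they all fail with probability at most $e^{-3}<1/16$. The expected number of failing indexes is thus at most $n/16+n/16$. Finally, $\ln L\le C\lambda$ and $\ln(1/p)\ge\frac13\ln(n/(d+1))$. This proves Theorem 1. ∎

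### 3.4 Discussion

Neither parameter can be improved much, even when the only correct answer is the label itself.

- The rule that always answers $0$ covers every sample with at most $d$ nonzero labels. These labels can be unpredictable, so $n$ must be at least of order $d$.
- For labels in $\mathbb Z_{d+1}$, the classical hat-guessing rule answers at position $i$ the value that makes the sum of the labels congruent to $i$. It covers every sample, so $L\ge7(d+1)/8$ whatever $n$ is.

Lemma 2 is a form of the average leave-one-out KL stability of Feldman and Steinke [10]. The idea that subsampling produces stability of this kind is due to Blanc [5]. What is new here is the elimination process and its simulation.

## 4 Scale-sensitive DS and Natarajan Dimensions

### 4.1 Definitions

The Ψ-dimensions with margin index the shattering functions by the vertices of a cube. Following the idea of [8], we allow other finite index sets.

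**Definition 4 (Shattering)** Let $\eta,\gamma\ge0$ and let $k\ge1$ be an integer. A sequence $(x_1,\dots,x_n)$ is *$(\eta,\gamma,k)$-shattered* by $\mathcal F$ if there are a finite nonempty set $V$, witnesses $b_v\in\mathcal Y^n$ for $v\in V$, and $n$ partitions of $V$ into blocks of size $k+1$, such that:

1. for each $v$, the sample $((x_i,b_{v,i}))_{i\le n}$ is $\eta$-realizable;
2. if $v\ne v'$ lie in one block of the $i$-th partition, then $b_{v,j}=b_{v',j}$ for all $j\ne i$, and $\rho(b_{v,i},b_{v',i})>\gamma$.

The witnesses need not be distinct. Subsequences of a shattered sequence are shattered.

**Definition 5 (Dimensions)** $\mathrm{DS}_k(\eta,\gamma)$ is the supremum of the lengths of the $(\eta,\gamma,k)$-shattered sequences. We write $\mathrm{DS}=\mathrm{DS}_1$ and $\mathrm{DS}_\infty=\min_k\mathrm{DS}_k$. The Natarajan dimension $\mathrm N(\eta,\gamma)$ is defined like $\mathrm{DS}(\eta,\gamma)$, with the requirement that $V=\{-1,1\}^n$ and that the $i$-th partition consist of the edges of direction $i$.

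### 4.2 Discussion

Clearly $\mathrm N\le\mathrm{DS}$. For the discrete metric, $\mathrm{DS}(0,0)$ is the DS dimension. Indeed, the witnesses form a pseudo-cube in the sense of [6]. Conversely, given a pseudo-cube $B$, take $|B|!$ copies of each vector and match them evenly with the copies of its neighbours in each direction.

For the classifiers $f_h$ of Section 2.1 and the discrete metric, $\mathrm N(0,0)$ is the margin Natarajan dimension of [11] with all biases set to zero. For $\mathcal Y=[0,1]$ and $\eta=0$, $\mathrm N$ is essentially the dimension of Simon [19], and $\mathrm{DS}$ is a close relative of the scaled DS dimension of [3]. For real values and $\gamma>2\eta$, $\mathrm N(\eta,\gamma)$ is at most the fat-shattering dimension with margin $\gamma/2-\eta$.

## 5 Relating the Risk and the Scale-sensitive Dimensions

We follow the two-stage scheme of [6]: first find a list, then choose within it.

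### 5.1 From the dimension to a weak rule

**Lemma 3** *Suppose that $\mathrm{DS}_k(\eta,\theta)\le d$. Take as answers the subsets of $\mathcal Y$ with between $1$ and $k$ elements, and call an answer correct for $(x,y)$ if it meets $B(y,\theta)$. Then some rule of order $d+1$ covers every $\eta$-realizable sample.*

**Proof** Fix $x_1,\dots,x_{d+1}$, and let $\mathcal B$ be the set of label vectors that give an $\eta$-realizable sample. Call *$i$-block* a set of $k+1$ vectors of $\mathcal B$ that agree outside $i$ and are pairwise more than $\theta$ apart at $i$.

We claim that $\mathcal B$ can be coloured with $1,\dots,d+1$ so that no $i$-block is entirely of colour $i$. By compactness of $[d+1]^{\mathcal B}$, it suffices to treat finite subsets of $\mathcal B$. For such a subset, consider the following system in real unknowns $t_i(b)$:
$$\sum_it_i(b)\ge1\ \text{ for each vector }b,\qquad\sum_{b\in e}t_i(b)\le0\ \text{ for each $i$ and each $i$-block }e.$$

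Suppose that it has no solution. Since its coefficients are rational, Farkas' lemma gives nonnegative integers $\mu(b)$, not all zero, and $\mu_i(e)$, such that
$$\mu(b)=\sum_{e\ni b}\mu_i(e)\quad\text{for all $i$ and $b$}.$$
Let $V$ contain $\mu(b)$ copies of each $b$. For each $i$, it can be partitioned into $\mu_i(e)$ copies of each $i$-block $e$. The $d+1$ points are then shattered, a contradiction. So a solution exists, and giving each $b$ a colour $i$ with $t_i(b)>0$ proves the claim.

At index $i$, the rule considers the vectors of colour $i$ that agree with the known labels. Among their $i$-th coordinates, it returns a maximal set of points pairwise more than $\theta$ apart. This set has at most $k$ elements. If there is no such vector, the rule returns a default answer. When $i$ is the colour of the true label vector, maximality makes the answer correct. ∎

### 5.2 Sample complexity of list learning

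Let $m_{\rm list}(\eta,r)$ be the least $m$ for which there is a randomized learner, returning lists of bounded size, with the following property. For every $\eta$-realizable $P$, after $m$ examples, its list at a new example $(x,y)$ misses $B(y,r)$ with probability at most $1/8$.

**Theorem 2** *For every class $\mathcal F$ and all $\eta,r\ge0$,*
$$\tfrac12\,\mathrm{DS}_\infty(\eta,2r)\ \le\ m_{\rm list}(\eta,r)\ \le\ 2^{12}\big(\mathrm{DS}_\infty(\eta,r)+1\big).$$

**Proof** For the upper bound, apply Lemma 3 with $\theta=r$ and the best $k$. Then apply Theorem 1 and return the union of the $L$ answers.

For the lower bound, consider a learner with lists of size at most $L$, and an integer $n$ with $2m<n\le\mathrm{DS}_\infty(\eta,2r)$. Take an $(\eta,2r,2L-1)$-shattered sequence of length $n$. Draw $v$ uniformly in $V$, and generate the examples $(x_i,b_{v,i})$ with $i$ uniform in $[n]$.

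The index $i$ of the test example is absent from the sample with probability at least $1/2$. In that case, the sample is the same for the $2L$ elements of each block of the $i$-th partition. A list comes within $r$ of at most $L$ of their labels at $i$. The probability of a miss is therefore at least $1/4$ for some $v$. ∎

### 5.3 Generalized Sauer-Shelah lemma for lists

The next lemma uses the count of shattered configurations from [1] and [11, Lemma 7], in the sequential form of [2]. The size of the lists takes the place of $Q$.

**Lemma 4** *Let $N=\mathrm N(\eta+\theta,\gamma)$. Fix $x_1,\dots,x_n$ and nonempty lists $\mathcal L_1,\dots,\mathcal L_n\subseteq\mathcal Y$ of size at most $L$, where $L\ge2$. There are predictions $\hat y_t$, using only the labels $y_1,\dots,y_{t-1}$, with the following property. For every $\eta$-realizable sample on these points, at most $N\log_2(nL^2)$ indexes $t$ satisfy both*
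$$\mathcal L_t\cap B(y_t,\theta)\neq\emptyset\qquad\text{and}\qquad\rho(\hat y_t,y_t)>\theta+\gamma.$$

**Proof** A *configuration* consists of a set $I\subseteq[n]$ and, for each $i\in I$, a pair of points of $\mathcal L_i$ more than $\gamma$ apart. A subclass $\mathcal G$ *realizes* it if, for each choice of one point $a_i$ in every pair, some $f\in\mathcal G$ satisfies $\rho(f(x_i),a_i)\le\eta+\theta$ for all $i\in I$.

Let $S_t(\mathcal G)$ count the configurations realized by $\mathcal G$ with $I\subseteq\{t,\dots,n\}$. It is at least $1$ if $\mathcal G\ne\emptyset$, because of the empty configuration. Also,
$$S_1(\mathcal F)\le\sum_{j\le N}\binom nj\binom L2^j\le(nL^2)^N.$$

For $a\in\mathcal L_t$, let $\mathcal G_a=\{f\in\mathcal G:\rho(f(x_t),a)\le\eta+\theta\}$. If $\rho(a,a')>\gamma$, then
$$S_{t+1}(\mathcal G_a)+S_{t+1}(\mathcal G_{a'})\le S_t(\mathcal G).\tag{4}$$
Indeed, $\mathcal G$ realizes every configuration realized by either subclass. If both subclasses realize it, $\mathcal G$ also realizes its extension by $\{a,a'\}$ at $t$.

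Start from $\mathcal G=\mathcal F$. At time $t$, predict a point $\hat y_t\in\mathcal L_t$ maximizing $S_{t+1}(\mathcal G_{\hat y_t})$. Then, if $\mathcal L_t$ meets $B(y_t,\theta)$, choose $a$ in the intersection and replace $\mathcal G$ by $\mathcal G_a$.

A function realizing the sample is never discarded, so the count stays at least $1$. The count never increases. At an index as in the statement we have $\rho(\hat y_t,a)>\gamma$, so by (4) the count is at least halved. ∎

### 5.4 Main theorem and discussion

Fix $\eta,\theta,\gamma\ge0$ such that $D=\mathrm{DS}(\eta,\theta)$ and $N=\mathrm N(\eta+\theta,\gamma)$ are finite. Set
$$\kappa=1+D+N\ln^2(D+N+2).$$

**Proposition 1** *There is a randomized learner using $m_0\le C\kappa$ examples such that, for every $\eta$-realizable $P$, its prediction is farther than $\theta+\gamma$ from the test label with probability at most $1/4$.*

**Proof** Let $n_1=2^{12}(D+1)$. By Lemma 3 with $k=1$ and Theorem 1, the first $n_1-1$ examples provide random lists of size $L$, with $\ln L\le C\ln^2(D+2)$. At a new example $(x,y)$, the list misses $B(y,\theta)$ with probability at most $1/8$.

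Choose a positive integer $n_2\le C(1+N\ln((N+1)L))$ with $N\log_2(n_2L^2)\le n_2/8$. Take $n_2-1$ further examples and insert the test point at a uniform position among them. Draw a list independently for each of these $n_2$ points, and apply Lemma 4. The probability of failure is at most $1/8+1/8$. ∎

**Theorem 3** *Let $r=2(\theta+\gamma)$. There is a deterministic learner $\hat f$ with the following property. Let $P$ be any distribution, let $m\ge2$ and $\delta\in(0,1)$, and put*
$$\epsilon=\frac{\kappa\ln^2m+\ln(2/\delta)}m.$$
*With probability at least $1-\delta$ over the $m$-sample $s$,*
$$R_r(\hat f)\le R^*+C\big(\sqrt{R^*\epsilon}+\epsilon\big)\tag{5}$$
*holds both for $R^*=\min_{f\in\mathcal F}R_{\eta,s}(f)$ and for $R^*=\inf_{f\in\mathcal F}R_\eta(f)$.*

**Proof** We use the boosting and compression argument of [9], with a median in a metric space as in [15].

Let $f$ minimize $R_{\eta,s}$, with minimum $\hat R$. Let $s_0$ be the set of examples that $f$ fits within $\eta$. If $s_0$ is empty, then $\hat R=1$ and the first form of (5) is trivial. Otherwise, every distribution on $s_0$ is $\eta$-realizable.

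For $z\in s_0^{m_0}$, let $\mu_{z,x}$ be the law of the prediction at $x$ of the learner of Proposition 1 trained on $z$. It has finite support. By that proposition and the minimax theorem, there is a distribution of $z$ such that
$$\mathbb E_z\,\mu_{z,x}\big(B(y,r/2)\big)\ge3/4\quad\text{for all }(x,y)\in s_0.$$

Draw $M=\lceil8\ln m\rceil+1$ independent tuples $z$, and let $\mu_x$ be the average of the corresponding laws. Since $me^{-M/8}<1$, Hoeffding's inequality shows that some choice of the tuples gives $\mu_x(B(y,r/2))>1/2$ for all $(x,y)\in s_0$. Fix such a choice.

Using a selection rule fixed in advance, let $\hat f(x)$ be a point $a$ with $\mu_x(B(a,r/2))>1/2$, or a default point if there is none. Two balls of mass greater than $1/2$ intersect. Hence $\hat f$ fits $s_0$ within $r$, and $R_{r,s}(\hat f)\le\hat R$.

The function $\hat f$ is determined by a sequence of $m_1=m_0M\le C\kappa\ln m$ examples of $s$. If $m_1>m/2$, then (5) is trivial. Otherwise, for each of the $m^{m_1}$ sequences of indexes, apply Chernoff's lower tail bound to the examples outside the sequence. With probability at least $1-\delta/2$,
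$$R_r(\hat f)\le\hat R+\frac{2m_1}m+\sqrt{\frac{4R_r(\hat f)\,\big(m_1\ln m+\ln(2/\delta)\big)}m}.$$
Solving for $R_r(\hat f)$ gives the first form of (5).

For the second form, fix $f_0$ whose risk is within $1/m$ of the infimum. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$\hat R\le R_\eta(f_0)+\sqrt{2R_\eta(f_0)\epsilon}+\epsilon.$$
Substituting this in the first form concludes the proof. ∎

Like the bound of [11], inequality (5) compares a risk with an empirical risk measured more strictly. Neither the number of categories nor the dimension of $\mathcal Y$ appears in it. It concerns one particular learner, which is unavoidable: with infinitely many categories, learnable classes need not satisfy uniform convergence [8]. For the discrete metric and $\eta=\theta=\gamma=0$, it gives a new proof of the realizable bound of [18] up to logarithms.

## 6 Scale-sensitive DS Dimension of the Multi-class SVMs

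The new dimension can be bounded as simply as the margin Natarajan dimension. As in [11], let $\mathcal F$ consist of the functions $x\mapsto(\langle w_k,\Phi(x)\rangle)_{k\le Q}$, where
$$\|\Phi(x)\|\le\Lambda_\Phi,\qquad\tfrac12\max_{k,l}\|w_k-w_l\|\le\Lambda_w.$$
Equip $\mathbb R^Q$ with $\rho(y,y')=\frac12\max_{k,l}\big((y-y')_k-(y-y')_l\big)$, which dominates $\|\Delta y-\Delta y'\|_\infty$.

**Proposition 2** *For $\gamma>2\eta$,*
$$\mathrm{DS}(\eta,\gamma)\le8(Q-1)\Big(\frac{\Lambda_w\Lambda_\Phi}{\gamma-2\eta}\Big)^2.$$

**Proof** We use the multi-class perceptron argument [7]. Put $\zeta=\gamma/2-\eta$, and let a sample be $\eta$-realized by $W=(w_k)$. Centering the $w_k$ changes no distance, so we may assume that
$$\|W\|^2=\sum_k\|w_k\|^2=\frac1Q\sum_{k<l}\|w_k-w_l\|^2\le2(Q-1)\Lambda_w^2.$$

Read the sample in order, starting from $\hat W=0$. Whenever $\rho(\hat W\Phi(x),y)>\gamma/2$, choose $k,l$ attaining the maximum in $\rho$, and put $G=\frac12(e_k-e_l)\otimes\Phi(x)$. Then $\langle\hat W-W,G\rangle>\zeta$ and $\|G\|^2\le\Lambda_\Phi^2/2$. Subtracting $2\zeta G/\Lambda_\Phi^2$ from $\hat W$ decreases $\|\hat W-W\|^2$ by at least $2\zeta^2/\Lambda_\Phi^2$. There are thus at most $(Q-1)(\Lambda_w\Lambda_\Phi/\zeta)^2$ updates.

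Run this procedure on the witnesses of a shattered sequence of length $n$. The two members of a block of the $i$-th partition receive the same prediction at time $i$, so at least one of them causes an update. The average number of updates is therefore at least $n/2$. ∎

Under the constraint $\sum_k\|w_k\|^2\le\Lambda^2$, the same proof gives the bound $4(\Lambda\Lambda_\Phi/(\gamma-2\eta))^2$ for every $Q$.

## 7 Optimality of the Guaranteed Risk

### 7.1 A lower bound for every class

The following is the standard argument, as in [8, 3].

**Theorem 4** *Let $2\le n\le\mathrm{DS}(\eta,\gamma)$. For every learner using $m\ge1$ examples, there is an $\eta$-realizable distribution such that*
$$\mathbb E\,R_{\gamma/2}(\hat f)\ge\frac18\min\Big(1,\frac{n-1}m\Big).$$

**Proof** Take a shattered sequence of length $n$ and draw $v$ uniformly in $V$. Give mass $p=1/(2\max(m,n-1))$ to each example $(x_i,b_{v,i})$ with $i\ge2$, and the remaining mass to the first example.

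An index $i\ge2$ is absent from the sample with probability at least $1/2$. The two members of a block of the $i$-th partition then produce the same sample, and no prediction is within $\gamma/2$ of both their labels at $i$. The average risk is thus at least $(n-1)p/4$. ∎

### 7.2 The exponent of the minimax rate

Assume that $\mathcal Y$ has diameter at most $1$ and that the functions of $\mathcal F$ never abstain. Let $\bar R(f)=\mathbb E\,\rho(f(x),y)$. For general metric losses, the learner is compared with a multiple of the best risk [14]. For $A\ge1$, put
$$\mathcal E_m(A)=\inf_{\hat f}\sup_P\Big(\mathbb E\,\bar R(\hat f)-A\inf_{f\in\mathcal F}\bar R(f)\Big).$$

**Theorem 5** *Let $a\ge1$ and $K\ge1$.*

1. *If $\mathrm{DS}(\gamma/K,\gamma)\le M\gamma^{-a}$ for some $M$ and all $\gamma\in(0,1]$, then $\mathcal E_m(A)=O(m^{-1/a}\ln^5m)$ for $A\ge96K^2$.*
2. *If $\mathrm{DS}(\gamma/K,\gamma)=\Omega(\gamma^{-a})$ as $\gamma\to0$, then $\mathcal E_m(A)=\Omega(m^{-1/a})$ for $A\le K/32$.*

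So if the dimension is of order $\gamma^{-a}$ for each large $K$, the rate is $m^{-1/a+o(1)}$ for each large $A$. Near-linearity matters here: a sample complexity of order $d^{3/2}$ would give only the exponent $2/(3a)$.

**Proof** 1) Let $\eta_j=2^{-j}$ for $0\le j\le J=\lfloor(\log_2m)/a\rfloor$. Apply Theorem 3 with
$$\eta=\eta_j,\qquad\theta=K\eta_j,\qquad\gamma=K(K+1)\eta_j,\qquad\delta=1/m.$$
The dimensions vanish when their second argument is at least $1$, so $D$ and $N$ are at most $M\eta_j^{-a}$. We obtain predictors $\hat f_j$ and radii $r_j=2K(K+2)\eta_j\le6K^2\eta_j$ such that, for every $f\in\mathcal F$,
$$\mathbb E\,R_{r_j}(\hat f_j)\le2R_{\eta_j}(f)+O\big(\eta_j^{-a}m^{-1}\ln^4m\big).$$

Following Lepski [17], choose $\hat f(x)$ in $\bigcap_{l\le j}B(\hat f_l(x),r_l)$, for the largest $j\le J$ that makes this set nonempty. The ball of index $0$ is all of $\mathcal Y$. If $y$ belongs to the balls of indexes $0,\dots,j$, then so does $\hat f(x)$, and $\rho(\hat f(x),y)\le2r_j$. Considering the first ball that misses $y$, we get
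$$\rho(\hat f(x),y)\le2r_J+4\sum_{j=1}^Jr_j\,\mathbb 1_{\{\rho(\hat f_j(x),y)>r_j\}}.$$
Take expectations, and use
$$\sum_j\eta_jR_{\eta_j}(f)\le2\bar R(f),\qquad\eta_j^{1-a}/m\le m^{-1/a},\qquad\eta_J\le2m^{-1/a}.$$
This gives $\mathbb E\bar R(\hat f)\le96K^2\bar R(f)+O(m^{-1/a}\ln^5m)$.

2) Choose $\gamma$ of order $m^{-1/a}$ with $\mathrm{DS}(\gamma/K,\gamma)\ge m+1$. Theorem 4 gives a distribution with $\mathbb E\bar R(\hat f)\ge\gamma/16$ and $\inf_f\bar R(f)\le\gamma/K$. Hence $\mathcal E_m(A)\ge\gamma/32$. ∎

### 7.3 An exactly linear bound is impossible

In the discrete case the sample complexity is linear in the DS dimension [18]. Proposition 1 cannot be improved to that extent, even if $\mathrm N$ is replaced by the larger quantity $\mathrm{DS}$.

**Theorem 6** *Let $\theta=1/100$ and $\gamma=1/10$. For infinitely many $d$, there is a class with*
$$\mathrm{DS}(0,\theta)\le d\qquad\text{and}\qquad\mathrm{DS}(\theta,\gamma)\le d$$
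*for which any learner with $\mathbb E\,R_{1/2}(\hat f)\le1/4$ on all $0$-realizable distributions needs at least $c\,d\ln d/\ln\ln d$ examples.*

The construction attaches to each label some side information, which prevents shattering while revealing almost nothing.

Let $q\ge2$ and $T\ge1$ be integers. Let $\mathcal I$ be a family of $q$-element subsets of $[n]$, with each index in at most $\ell$ of them. Given $y\in\mathbb Z_q^n$, do the following independently for each $I=\{i_0<\dots<i_{q-1}\}\in\mathcal I$.

- Put $e_{I,i}=1$ for the index $i=i_s$ with $s\equiv\sum_{j\in I}y_j \pmod q$. Put $e_{I,i}=0$ for the other $i\in I$.
- Draw $t_I$ uniformly in $[T]$.
- Independently for each $i\in I$, draw shares $(z_{I,i,j})_{j\in I\setminus\{i\}}$ uniformly in $\mathbb Z_{T+1}$, subject to their sum being $t_I-e_{I,i}$.

The *decoration* $u_j$ is the collection of the shares whose last index is $j$.

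**Lemma 5**

1. *If $y$ and $y'$ differ only at $i$, the corresponding laws of $(u_j)_{j\ne i}$ are at total variation distance at most $\ell/T$.*
2. *Let $I\in\mathcal I$. There is no finite nonempty set of decorated vectors in which every member has, for every $i\in I$, a partner with a different $y_i$ and the same $(y_j,u_j)$ for all $j\in I\setminus\{i\}$.*

**Proof** 1) Only the sets $I$ containing $i$ matter. For $i'\in I\setminus\{i\}$, one share of $t_I-e_{I,i'}$ is held by $i$, so the visible shares are uniform and independent of the rest. The only information left is $t_I-e_{I,i}$. Its law changes by at most $1/T$.

2) Take a member with the smallest $t_I$, and the index $i$ with $e_{I,i}=1$. Its partner at $i$ has $e_{I,i}=0$. The two members have the same value of $t_I-e_{I,i}\in\{0,\dots,T\}$, since the common shares determine it. So the partner has a smaller $t_I$, a contradiction. ∎

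**Proof of Theorem 6** For $k\ge2$, let $d=2(8k+1)^{k-1}$ and $n=kd$. Split $\mathcal X=[n]$ into $d$ groups of size $k$. We decorate twice.

First decorate each $\sigma\in\mathbb Z_2^n$, taking for $\mathcal I$ the pairs inside the groups and $T=8k$. The pair $(\sigma_i,u_i)$ ranges over a set of size $d$, which we identify with $\mathbb Z_d$. Then decorate the resulting vector, taking for $\mathcal I$ all $d$-element subsets and $T=8\binom nd$. Call the second decoration $u'$.

Let $\mathcal F$ consist of all functions $i\mapsto(\sigma_i,u_i,u'_i)$ obtained in this way. Two distinct triples are at distance $1$, $1/10$ or $1/100$, according to whether they first differ in the first, second or third component. This is an ultrametric.

In a $(0,\theta,1)$-shattered sequence, the witnesses are values of functions of $\mathcal F$, and partners in direction $i$ differ in $(\sigma_i,u_i)$. The points are therefore distinct. Lemma 5, applied to the second decoration, shows that there are fewer than $d$ of them.

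In a $(\theta,\gamma,1)$-shattered sequence, the witnesses agree with functions of $\mathcal F$ in their first two components, and partners differ in $\sigma_i$. The points are again distinct. Lemma 5, applied to the first decoration, shows that no two lie in the same group. There are thus at most $d$ of them.

Now let the marginal on $\mathcal X$ be uniform. Draw $\sigma$ uniformly and decorate it at random. By coupling the two decorations in turn, Lemma 5 shows that flipping $\sigma_i$ changes the law of all the other labels by at most $1/8+1/8$. Any learner therefore gets $\sigma_i$ wrong at an unseen point with probability at least $3/8$.

If $m\le n/4$, the test point is unseen with probability at least $3/4$, and the average risk is at least $9/32>1/4$. Since $n=kd\ge c\,d\ln d/\ln\ln d$, the theorem follows. ∎

## 8 Conclusions and Future Work

Random elimination turns a rule that is right once in $d+1$ times into a list learner using $O(d)$ examples. It uses no structure on the labels. This is why it carries the nearly linear sample complexity of the discrete theory over to functions with values in $\mathbb R^Q$, or in any metric space. The scale-sensitive DS dimension governs the search for a short list. The Natarajan dimension keeps the role it has in [11], with the size of that list in place of the number of categories.

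Three limitations remain. The extra factor in Proposition 1 lies between $\ln d/\ln\ln d$ and $\ln^2d$. Obtaining lists of polynomial size from $O(d)$ examples in Theorem 1 would nearly close this gap. Next, the upper and lower bounds for single predictions evaluate the dimensions at different scales. Finally, the learners are not computationally efficient.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44(4):615–631, 1997.

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[3] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. In *NeurIPS*, 2023.

[4] P.L. Bartlett, P.M. Long, and R.C. Williamson. Fat-shattering and the learnability of real-valued functions. *Journal of Computer and System Sciences*, 52(3):434–452, 1996.

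[5] G. Blanc. Subsampling suffices for adaptive data analysis. In *STOC*, 2023.

[6] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[7] K. Crammer and Y. Singer. Ultraconservative online algorithms for multiclass problems. *Journal of Machine Learning Research*, 3:951–991, 2003.

[8] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[9] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. In *NIPS*, 2016.

[10] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. In *COLT*, 2018.

[11] Y. Guermeur. Large margin multi-category discriminant models and scale-sensitive Ψ-dimensions. Research Report 5314, INRIA, 2004 (revised in 2006).

[12] Y. Guermeur. Combinatorial and structural results for γ-Ψ-dimensions. arXiv:1809.07310, 2018 (revised in 2020).

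[13] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over k-ary alphabets. arXiv:2604.12952, 2026.

[14] M. Hopkins, D.M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *TheoretiCS*, 2024.

[15] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

[16] R. Kaas and J.M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1):13–18, 1980.

[17] O.V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35(3):454–466, 1990.

[18] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[19] H.U. Simon. Bounds on the number of examples needed for learning functions. *SIAM Journal on Computing*, 26(3):751–763, 1997.
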